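# Universality of the smoothed maximum feasible subsystem problem for polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Pong approximate the maximum feasible subsystem problem with respect to a set $C$ by minimizing over $C$ a sum of logarithms of smoothed squared distances. For polyhedra with a common point, this subproblem has a polyhedral solution set and Kurdyka-Łojasiewicz (KL) exponent $\frac12$. We ask how much of this survives when there is no common point. We show that every nonempty compact semialgebraic set is, up to a homeomorphism given by an affine map, the solution set for one polytope and one collection of coordinate subspaces, *simultaneously for all smoothing parameters in $(0,1]$*. The KL exponent can be exponentially close to $1$, again for all these parameters. Moreover, the decision version of the subproblem is $\exists\mathbb R$-complete, although the combinatorial problem that it approximates is in NP. The main step is the construction of a product of positive convex quadratics that has a closed curve of local minimizers.

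## 1. Introduction

Given closed sets $C,D_1,\dots,D_m\subseteq\mathbb R^n$, the maximum feasible subsystem problem with respect to $C$ (MFS$_C$) asks for a point of $C$ lying in as many of the $D_i$ as possible. Ye and Pong [12] approach it by applying a subgradient projection method, sGP$_{ls}$, to the problems
$$
\min_{x\in C}\ \Psi_\epsilon(x):=\sum_{i=1}^m\big[\log(d_{D_i}^2(x)+\epsilon)-\log\epsilon\big] \tag{1.1}
$$
for a decreasing sequence of parameters $\epsilon\in(0,1)$. They allow other concave functions as well, but the logarithm is the one in their experiments. If the sets are polyhedra with a common point, then [12, Theorem 5.2] and its proof show that the solution set of (1.1) is their intersection and that $\Psi_\epsilon+\delta_C$ has KL exponent $\frac12$. This gives local linear convergence. However, the MFS$_C$ problem is of interest only when there is no common point. It is therefore natural to ask what (1.1) looks like for an *infeasible* polyhedral system.

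There are reasons to expect a simple answer. Without the logarithm, (1.1) is a convex quadratic program whether or not the system is feasible, and the exponent $\frac12$ is known for many nonconvex piecewise quadratic models [8]. With the logarithm, the solution set is a finite union of polyhedra when $m\le2$ or when the $D_i$ are halfspaces; see Section 3. Degenerate minimizers do occur: for $D_1=\{-1\}$ and $D_2=\{1\}$ one has $\Psi_1(x)=\log(x^4+4)$. But this degeneracy is mild, and it disappears when $\epsilon$ is changed.

In this paper, we show that general polyhedra behave very differently. In the following results, $C$ is a polytope and the $D_i$ are coordinate subspaces.

- For every nonempty compact semialgebraic set $Z$, there is one system whose solution set is mapped homeomorphically onto $Z$ by an affine map, for every $\epsilon\in(0,1]$ (Theorem 6.1).
- There are systems with $m,n=O(k)$ for which, for every $\epsilon\in(0,1]$, no KL exponent below $1-2^{-k}$ is valid at the unique minimizer (Theorem 6.2).
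- Deciding whether the optimal value is at most a given threshold is $\exists\mathbb R$-complete (Theorem 6.4).

Problem (1.1) amounts to minimizing a product of convex functions. Such problems are NP-hard already for two linear factors [9], and critical points of products of linear functions have been studied extensively [3, 11]. A curve of optimizers is known for the Cauchy likelihood of two observations when the scale, which corresponds to $\sqrt\epsilon$, is also a variable [4]. We know of no earlier product of positive convex quadratics with a curved continuum of local minimizers, and constructing one is our main task. Passing from one curved constraint to all semialgebraic sets follows the pattern of other universality theorems [6, 10]. In particular, we obtain squaring from inversion as in [1]. A separate argument then makes a single system work for all $\epsilon$.

Section 2 contains preliminaries, and Section 3 treats the two simple cases. The curve of minimizers is constructed in Section 4. In Section 5, we use it to encode polynomial constraints for all $\epsilon$ at once. The main theorems are deduced in Section 6.

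## 2. Notation and preliminaries

We write $d_C$, $\delta_C$ and $N_C$ for the distance function, the indicator function and the normal cone of $C$. A *coordinate subspace* is obtained by setting some coordinates to zero. A *quadratic* is a real polynomial of degree at most two. It is called positive (nonnegative) if it is so on the whole space. A positive quadratic is convex and has a positive minimum.

When the $D_i$ are convex, $\Psi_\epsilon$ is continuously differentiable. In this case, $\Psi_\epsilon+\delta_C$ has the KL property with exponent $\theta\in[0,1)$ at $\bar x\in C$ if there is $c>0$ such that
$$
\operatorname{dist}\big(0,\nabla\Psi_\epsilon(x)+N_C(x)\big)\ge c\,\big(\Psi_\epsilon(x)-\Psi_\epsilon(\bar x)\big)^\theta \tag{2.1}
$$
for all $x\in C$ near $\bar x$ with $\Psi_\epsilon(x)>\Psi_\epsilon(\bar x)$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP. We use two known facts.

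- **(F1)** Every closed semialgebraic set has the form $\{x:\max_i\min_j P_{ij}(x)\ge0\}$ for finitely many polynomials $P_{ij}$ [2, Theorem 2.7.2].
- **(F2)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[\frac12,2]$ [1].

**Lemma 2.1.** *Let $\phi$ and $\chi\ge0$ be continuous on a compact set, with $\phi>0$ wherever $\chi=0$. Then $\phi+M\chi>0$ for all large $M$.*

*Proof.* On the compact set $\{\phi\le0\}$, the function $\chi$ is bounded away from zero. ∎

The next lemma allows us to work with quadratics instead of distances.

**Lemma 2.2.** *Let $K\subseteq\mathbb R^N$ be a polytope and let $\phi_1,\dots,\phi_m$ be nonnegative quadratics. There are an affine map $v$ and coordinate subspaces $D_i\subseteq\mathbb R^n$ such that $d_{D_i}^2(x,v(x))=\phi_i(x)$ on the polytope $C=\{(x,v(x)):x\in K\}$. If each $\phi_i$ involves a bounded number of variables, then $n=N+O(m)$. If the $\phi_i$ have rational coefficients, then $v$ can be taken rational.*

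*Proof.* Completing squares gives $\phi_i=\|v_i\|^2$ with $v_i$ affine. This can be done over $\mathbb Q$ because every nonnegative rational number is a sum of four rational squares. Take $v=(v_1,\dots,v_m)$ and $D_i=\{(x,y_1,\dots,y_m):y_i=0\}$. ∎

## 3. Two cases with a piecewise polyhedral solution set

This section is not needed later, but it shows what any example of the kind we seek must avoid. The halfspace case is an instance of a standard fact about products of linear functions, and we include a proof for completeness.

**Proposition 3.1.** *Let $C,D_1,\dots,D_m$ be nonempty polyhedra and let $\epsilon>0$. If $m\le2$, or if every $D_i$ is a halfspace, then the solution set of (1.1) is a finite union of polyhedra.*

*Proof.* Put $q_i=d_{D_i}^2+\epsilon$. By the optimality condition, a solution $\bar x$ minimizes the convex function $\sum_iq_i/q_i(\bar x)$ over $C$. The minimizers of this function form a polyhedron, since they arise from a convex quadratic program. They all solve (1.1) by concavity of the logarithm. It thus suffices to show that $(q_i(\bar x))_i$ takes finitely many values. This is clear for $m=1$.

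Let $m=2$, let $c=q_1(\bar x)q_2(\bar x)$ be the optimal product, and let $\tau=q_1(\bar x)/q_2(\bar x)$. The inequality of arithmetic and geometric means gives $\min_C(q_1+\tau q_2)=2\sqrt{c\tau}$. The left side is the value of a convex quadratic program over $C\times D_1\times D_2$, so it equals the minimum over the affine hull of some face. For each face, that minimum is a rational function of $\tau>0$. A rational function agrees with $2\sqrt{c\tau}$ at only finitely many points, and $\tau$ determines $(q_i(\bar x))_i$.

Now let the $D_i$ be halfspaces. Fix the smallest face of $C$ containing $\bar x$ and the set of halfspaces violated by $\bar x$; there are finitely many possibilities. Each violated halfspace contributes $q_i=(r_i+\mathrm i\sqrt\epsilon)(r_i-\mathrm i\sqrt\epsilon)$ near $\bar x$, with $r_i$ affine. Let $u_j$ run over these factors, restricted to the complexified affine hull of the face. Then $\bar x$ belongs to the set $W$ of complex solutions of $\sum_j\nabla u_j/u_j=0$.

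We claim that each $1/u_j$ is bounded on $W$. Otherwise, there are $x^t\in W$ with $\vartheta_t:=\min_j|u_j(x^t)|\to0$ and $\vartheta_t/u_j(x^t)\to c_j$, where not all $c_j$ vanish. Then $\sum_jc_ju_j$ has zero gradient, so it is a constant $c'$. But $c'/\vartheta_t$ tends to the number of nonzero $c_j$, which is impossible. By Chevalley's theorem, the image of $W$ under $1/u_j$ is finite or cofinite in $\mathbb C$. Being bounded, it is finite. ∎

## 4. A product of quadratics with a curve of minimizers

In this section, we prove the following theorem.

**Theorem 4.1.** *There exist a smooth closed curve $\Gamma$ in a Euclidean space and positive quadratics $q_1,\dots,q_{m_0}$ with rational coefficients such that the following statements hold.*

(a) *The function $F_0=\sum_i\log q_i$ vanishes on $\Gamma$, and $F_0\ge c\,d_\Gamma^2$ near $\Gamma$ for some $c>0$.*

(b) *Each $1/q_i$ agrees on $\Gamma$ with an affine function $\xi_i$ having rational coefficients.*

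(c) *We have $\xi_1\xi_2=1$ on $\Gamma$. At some point of $\Gamma$, the function $\xi_1$ equals $1$ and has nonzero derivative along $\Gamma$.*

The idea is as follows. Suppose that two affine functions are reciprocal to each other along a curve. Then the sum of the logarithms of their squared moduli agrees, to first order along the curve, with a quadratic. (This pairing was suggested by constant-resistance electrical networks [13].) If a sum of such quadratics is strictly concave, one more logarithm cancels it. The difficulty is that each new pair needs new coordinates, in which concavity has to be arranged again. We end this regress by using two kinds of pairs, each of which controls the coordinates needed by the other.

### 4.1. Rational functions on the circle

Let $\mathbb T$ be the unit circle in $\mathbb C$. For $0<|a|<1$, put $a^*=1/\bar a$ and $b_a(z)=(z-a)/(1-\bar az)$, so that $|b_a|=1$ on $\mathbb T$. For a list $\mathbf a=(a_1,\dots,a_n)$ of such points, with repetitions allowed, define
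$$
\mathcal L(\mathbf a)=\Big\{\frac{R(z)}{\prod_k(z-a_k)(z-a_k^*)}:\ R\in\mathbb C[z],\ \deg R\le2n\Big\},\qquad \mathcal L_k=\mathcal L(a_1,\dots,a_k).
$$
We regard the elements as functions on $\mathbb T$. The space $\mathcal L(\mathbf a)$ has dimension $2n+1$ and is closed under complex conjugation.

Suppose that $E_k$ is the product of the $b_{a_l}$ over a set of indices $l\le k$ that includes all $l\le k$ with $a_l=a_k$. Then $E_k$ has a pole at $a_k^*$ of the largest order allowed in $\mathcal L_k$, and it has no pole at $a_k$. The reverse holds for $\bar E_k=1/E_k$. Hence
$$
1,\ E_1,\ \bar E_1,\ \dots,\ E_k,\ \bar E_k\quad\text{is a basis of }\mathcal L_k. \tag{4.1}
$$
In particular, every $\mathcal L(\mathbf a)$ has a basis of functions of modulus one that is closed under conjugation.

We now fix $(a_1,a_2,a_3,a_4)=(\frac12,-\frac12,\frac{\mathrm i}2,-\frac{\mathrm i}2)$ and put
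$$
\rho_1(z)=\frac{(2z-1)(2-z)}{(2z+1)(2+z)},\qquad \rho_2(z)=\rho_1(-\mathrm iz).
$$
On $\mathbb T$ we have $\rho_j=|z-a_{2j-1}|^2/|z-a_{2j}|^2>0$, and $\rho_j^{\pm1}\in\mathcal L(a_{2j-1},a_{2j})$. A list beginning with $a_1,\dots,a_4$ is *admissible* if each $k\ge5$ carries a label $j(k)\in\{1,2\}$ such that
$$
\lambda_k:=\rho_{j(k)}(a_k^*)\ \text{ is finite and }\ \operatorname{Re}(\lambda_k^2)<0. \tag{4.2}
$$
The values of $\rho_1$ at $\pm2\mathrm i$ and of $\rho_2$ at $\pm2$ are $(8\pm15\mathrm i)/17$ in some order. Therefore (4.2) holds with label $1$ for all $a_k$ near $a_3$ or $a_4$, and with label $2$ for all $a_k$ near $a_1$ or $a_2$.

For an admissible list, define
$$
E_k=b_{a_k}\quad(k\le4),\qquad E_k=\prod_{l\le k,\ l\notin\{2j(k)-1,\,2j(k)\}}b_{a_l}\quad(k\ge5).
$$
By (4.2), the two omitted points differ from $a_k$, so (4.1) holds. Let
$$
\gamma=(E_1,\dots,E_n):\mathbb T\to\mathbb C^n=\mathbb R^{2n},\qquad\Gamma=\gamma(\mathbb T).
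$$
Since $E_1$ is a diffeomorphism of $\mathbb T$, the set $\Gamma$ is a smooth closed curve. For $f=c_0+\sum_k(c_kE_k+c_k'\bar E_k)\in\mathcal L(\mathbf a)$, put
$$
L_f(x)=\sum_k(c_kx_k+c_k'\bar x_k),\qquad \hat f=c_0+L_f.
$$
Thus $\hat f$ is a complex-valued affine function on $\mathbb R^{2n}$ with $\hat f\circ\gamma=f$. The map $f\mapsto\hat f$ is linear and commutes with conjugation.

For $k\ge5$ and $j=j(k)$, the factor $\rho_j^{\pm1}-\lambda_k^{\pm1}$ vanishes at $a_k^*$. Its poles are accounted for by the two indices omitted from $E_k$. Hence $(\rho_j^{\pm1}-\lambda_k^{\pm1})E_k\in\mathcal L_{k-1}$, which means that
$$
L_{\rho_j^{\pm1}E_k}(h)=\lambda_k^{\pm1}h_k+(\text{a real-linear function of }h_1,\dots,h_{k-1}). \tag{4.3}
$$

We will also vary the list. If admissible lists with fixed labels converge to an admissible list, then the bases (4.1) converge uniformly on $\mathbb T$, and their Gram matrices in $L^2(\mathbb T)$ converge to an invertible matrix. This gives the following property.

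**(C)** *Along such lists, if the functions $f$ are uniformly bounded (uniformly convergent) on $\mathbb T$, then the coefficients of $\hat f$ are bounded (convergent).*

### 4.2. Reciprocal pairs

A *block* $G$ is a finite family of functions $g_s$ with weights $\mu_s>0$ summing to one, such that $g_s^{\pm1}\in\mathcal L(\mathbf a)$ and $|g_s|$ is the same function on $\mathbb T$ for all $s$. We associate with it the quadratics
$$
q_G^+=\sum_s\mu_s|\widehat{g_s}|^2,\qquad q_G^-=\sum_s\mu_s|\widehat{1/g_s}|^2,\qquad p_G=\operatorname{Re}\sum_s\mu_s\,\widehat{g_s}\,\widehat{1/g_s}-1 .
$$
Then $p_G$ vanishes on $\Gamma$, and its homogeneous part of degree two is
$$
A_G(h)=\operatorname{Re}\sum_s\mu_sL_{g_s}(h)L_{1/g_s}(h).
$$

**Lemma 4.2.** *For $z\in\mathbb T$ and $h\in\mathbb C^n$, put $\alpha_s=L_{g_s}(h)/g_s(z)$ and $\beta_s=g_s(z)L_{1/g_s}(h)$. Then, uniformly in $z$,*
$$
(\log q_G^++\log q_G^--2p_G)(\gamma(z)+h)=B_{G,z}(h)+O(\|h\|^3),
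$$
*where*
$$
B_{G,z}(h)=\sum_s\mu_s|\alpha_s-\bar\beta_s|^2-2\Big(\operatorname{Re}\sum_s\mu_s\alpha_s\Big)^2-2\Big(\operatorname{Re}\sum_s\mu_s\beta_s\Big)^2 .
$$
*If $G$ has a single member, then $B_{G,z}(h)=-\operatorname{Re}\big((\alpha+\beta)^2\big)$.*

*Proof.* Let $\varrho=|g_s(z)|$. At $\gamma(z)+h$, we have
$$
q_G^+=\varrho^2\sum_s\mu_s|1+\alpha_s|^2,\qquad q_G^-=\varrho^{-2}\sum_s\mu_s|1+\beta_s|^2,\qquad p_G=\operatorname{Re}\sum_s\mu_s(\alpha_s+\beta_s+\alpha_s\beta_s).
$$
Expand the logarithms to second order and use $|\alpha-\bar\beta|^2=|\alpha|^2+|\beta|^2-2\operatorname{Re}(\alpha\beta)$. The last assertion follows from $|\alpha|^2-2(\operatorname{Re}\alpha)^2=-\operatorname{Re}(\alpha^2)$. ∎

The real hyperplane $N_z=\{h:\operatorname{Im}(\overline{E_1(z)}h_1)=0\}$ is transversal to $\Gamma$ at $\gamma(z)$. We will find blocks $G$ and positive integers $w_G$ such that
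$$
\sum_Gw_GA_G\ \text{ is negative definite},\qquad \sum_Gw_GB_{G,z}\ \text{ is positive definite on }N_z\text{ for all }z\in\mathbb T. \tag{4.4}
$$

### 4.3. Proof of Theorem 4.1

**Step 1: the list.** Let $\mathcal F$ consist of the eight real functions $\operatorname{Re}E_k$, $\operatorname{Im}E_k$ ($k\le4$) and the sums of two distinct ones. Put $\zeta=2+\mathrm i$, so that $\operatorname{Re}(\zeta^2)=3$ and $\operatorname{Re}(\zeta^4)=-7$. For $f\in\mathcal F$ and small $\eta>0$, define
$$
g_f=\frac{1+\zeta\eta f}{1-\zeta\eta f}.
$$
The poles of $f$ are simple and lie among $a_k,a_k^*$ ($k\le4$). For small $\eta$, the function $g_f$ has one zero and one pole near each pole of $f$, and it has no others. Let $\mathbf a_f$ list these zeros and poles, where each point $u$ outside the unit disc is replaced by $1/\bar u$. Then $g_f^{\pm1}\in\mathcal L(\mathbf a_f)$.

Let $\mathbf a(\eta)$ consist of two copies of $(a_1,\dots,a_4)$ followed by two copies of each $\mathbf a_f$. As $\eta\downarrow0$, it converges to a list $\mathbf a(0)$ with entries in $\{a_1,\dots,a_4\}$. Label each entry according to its limit. Then $\mathbf a(\eta)$ is admissible for all small $\eta\ge0$. Products of two elements of $\mathcal L_4$ lie in $\mathcal L_8$, and $E_1,\dots,E_8$ do not depend on $\eta$.

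**Step 2: the coordinates $h_5,\dots,h_n$.** For $j=1,2$, let the block $G_j$ consist of the functions $\rho_jE_k$ with $j(k)=j$, having weights $\mu\nu_k$, together with $\rho_j$, which has the remaining weight. This is a block by (4.3), because $1/(\rho_jE_k)$ is the conjugate of $E_k/\rho_j$. We choose positive rational numbers $\nu_k$ and $\mu$ by examining the case $\eta=0$.

Let $H=\{h:h_1=\dots=h_4=0\}$. Since $L_{\rho_j^{\pm1}}$ vanishes on $H$, we have on $H$ that
$$
A_{G_1}+A_{G_2}=\mu\sum_{k\ge5}\nu_kA_k,\qquad A_k=\operatorname{Re}\big(L_{\rho_{j(k)}E_k}\,\overline{L_{E_k/\rho_{j(k)}}}\big).
$$
By (4.3), $A_k$ depends only on $h_1,\dots,h_k$, and it equals $\operatorname{Re}(\lambda_k/\bar\lambda_k)|h_k|^2$ when $h_1=\dots=h_{k-1}=0$. This coefficient is negative by (4.2). Applying Lemma 2.1 successively on the unit spheres in the variables $(h_5,\dots,h_k)$, we can choose $\nu_5,\nu_6,\dots$ so that $\sum_k\nu_kA_k$ is negative definite on $H$.

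Next, Lemma 4.2 gives, for $h\in H$,
$$
B_{G_1,z}(h)+B_{G_2,z}(h)=\mu\sum_{k\ge5}\nu_k|\alpha_k-\bar\beta_k|^2+O(\mu^2\|h\|^2).
$$
If $h_k$ is the first nonzero coordinate of $h$, then by (4.3)
$$
\alpha_k-\bar\beta_k=\Big(\frac{\lambda_k}{\rho_{j(k)}(z)}-\frac{\rho_{j(k)}(z)}{\lambda_k}\Big)\frac{h_k}{E_k(z)}.
$$
This is nonzero because $\lambda_k^2$ is not a positive real number. By compactness, we can fix $\mu$ so small that $B_{G_1,z}+B_{G_2,z}$ is positive definite on $H$ for all $z$.

**Step 3: the coordinates $h_1,\dots,h_4$.** For $f,f'\in\mathcal L_4$, put
$$
V_{z,h}(f,f')=L_{ff'}(h)-f(z)L_{f'}(h)-f'(z)L_f(h).
$$
This is a symmetric bilinear form in $(f,f')$, and it vanishes when $f=1$. We claim that
$$
h\in N_z\ \text{ and }\ V_{z,h}(f,f)=0\text{ for all }f\in\mathcal F\quad\Longrightarrow\quad h\in H. \tag{4.5}
$$
Indeed, polarization gives $V_{z,h}=0$. Since $V_{z,h}(E_1,\bar E_1)=-2\operatorname{Re}(\overline{E_1(z)}h_1)$ and $h\in N_z$, we get $h_1=0$. For $2\le k\le4$, the function $E_k$ is an automorphism of the disc composed with $E_1$. Hence $E_k(1-cE_1)\in\operatorname{span}\{1,E_1\}$ for some $|c|<1$. It follows that $0=V_{z,h}(E_k,1-cE_1)=-(1-cE_1(z))h_k$, which proves (4.5).

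By (4.5), Step 2 and Lemma 2.1, we can fix $M>0$ such that, at $\eta=0$,
$$
B_{G_1,z}(h)+B_{G_2,z}(h)+112M\sum_{f\in\mathcal F}V_{z,h}(f,f)^2>0\qquad(z\in\mathbb T,\ 0\ne h\in N_z). \tag{4.6}
$$

Now let $\eta>0$, and let $G_f$ be the block with the single member $g_f$. Taylor expansion and (C) give
$$
\widehat{g_f^{\pm1}}=1\pm2\zeta\eta\hat f+2\zeta^2\eta^2\widehat{f^2}+O(\eta^3), \tag{4.7}
$$
where the error is an affine function with coefficients $O(\eta^3)$. The product of these two functions is $1+4\zeta^2\eta^2(\widehat{f^2}-\hat f^{\,2})+O(\eta^3)$. Its derivative at $\gamma(z)$ in the direction $h$ is the quantity $\alpha+\beta$ of Lemma 4.2. Therefore
$$
B_{G_f,z}(h)=112\,\eta^4V_{z,h}(f,f)^2+O(\eta^5\|h\|^2). \tag{4.8}
$$
With the real numbers $X=\eta L_f(h)$ and $Y=\eta^2L_{f^2}(h)$, formula (4.7) also gives
$$
\begin{aligned}
A_{G_f}(h)&=-12X^2-28Y^2+O\big(\eta^3(|X|+|Y|)\|h\|+\eta^6\|h\|^2\big)\\
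&\le-\eta^2L_f(h)^2+O(\eta^6\|h\|^2).
\end{aligned} \tag{4.9}
$$

Set $w_{G_1}=w_{G_2}=1$ and $w_{G_f}=\lceil M\eta^{-4}\rceil$. By (C), the forms of $G_1$ and $G_2$ converge to their values at $\eta=0$. Hence, by (4.8), $\sum_Gw_GB_{G,z}$ converges uniformly in $z$ to the form in (4.6). By (4.9),
$$
\sum_Gw_GA_G(h)\le(A_{G_1}+A_{G_2})(h)\big|_{\eta=0}-M\eta^{-2}\sum_{k\le4}|h_k|^2+o(1)\|h\|^2 .
$$
The first term on the right is negative definite on $H$. Lemma 2.1 now shows that (4.4) holds for all small $\eta>0$. Fix such an $\eta$.

**Step 4: two small perturbations.** By (C) and compactness, (4.4) survives small changes of the list, the functions and the weights. First, replace the zeros, the poles and the leading coefficient of each $g_f$ by nearby elements of $\mathbb Q(\mathrm i)$, and update $\mathbf a_f$ accordingly. All functions involved then lie in $\mathbb Q(\mathrm i)(z)$. Their coefficients in the basis (4.1) therefore lie in $\mathbb Q(\mathrm i)$.

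Second, we make the quadratics $q_G^\pm$ positive. Each block has a member $g\in\{\rho_j,g_f\}$ with $g^{\pm1}\in\mathcal L(\mathbf a')$, where the list $\mathbf a'$ occurs twice in $\mathbf a$. Let $b$ run over a basis of $\mathcal L(\mathbf a')$ as in (4.1). Then $(gb)^{\pm1}\in\mathcal L(\mathbf a)$ and $|gb|=|g|$. Add the functions $gb$ to the block with small positive rational weights, and renormalize the weights. The constant $1$ is a linear combination of the $gb$, and also of the $1/(gb)$. Hence neither $q_G^+$ nor $q_G^-$ vanishes anywhere on $\mathbb C^n$. Note also that $|g|^{\pm2}\in\mathcal L(\mathbf a)$.

**Step 5: conclusion.** By (4.4), the quadratic $Q=-2\sum_Gw_Gp_G$ is strictly convex, and it vanishes on $\Gamma$. For a large integer $w$, the quadratic $1+Q/w$ is positive. Define
$$
F_0=w\log(1+Q/w)+\sum_Gw_G(\log q_G^++\log q_G^-),
$$
where an integer coefficient stands for repeated terms. By Lemma 4.2,
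$$
F_0(\gamma(z)+h)=\sum_Gw_GB_{G,z}(h)-\frac1{2w}\langle\nabla Q(\gamma(z)),h\rangle^2+O(\|h\|^3).
$$
For large $w$, the quadratic form on the right is positive definite on $N_z$, uniformly in $z$. Every $x$ near $\Gamma$ equals $\gamma(z)+h$ with a small $h\in N_z$: choose $z$ so that $E_1(z)=x_1/|x_1|$. This proves (a).

On $\Gamma$, we have $1+Q/w=1$ and $1/q_G^\pm=|g|^{\mp2}\in\mathcal L(\mathbf a)$, which proves (b). For (c), take $q_1=q_{G_1}^+$ and $q_2=q_{G_1}^-$. On $\mathbb T$, the function $\rho_1=(5-4\operatorname{Re}z)/(5+4\operatorname{Re}z)$ equals $1$ at $z=\mathrm i$ and has nonzero derivative there. ∎

## 5. Encoding constraints for all smoothing parameters

### 5.1. Representable sets

**Definition 5.1.** A *model* consists of a polytope $K$ and a finite sum $F=\sum_j\log q_j$, with positive quadratics $q_j$, such that $F\ge0$ on $K$ and
$$
|1/q_j-\ell_j|\le L\sqrt F\quad\text{on }K \tag{5.1}
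$$
for some affine functions $\ell_j$ and some constant $L$. Its *zero set* is $\{x\in K:F(x)=0\}$. A set $Z$ is *representable* if an affine map sends the zero set of some model bijectively onto $Z$.

By compactness, such a bijection is a homeomorphism. Representable sets are closed under Cartesian products, by adding the functions. They are closed under intersection with polyhedra, by cutting $K$. They are also closed under affine maps that are injective on them.

Theorem 4.1 provides the basic model. Take a rational box $U$ containing the point in (c) in its interior, so small that (a) holds on $U$ and $\xi_1$ is injective on $\Gamma\cap U$. For a small rational $r\in(0,\frac15]$, let $K_0=\{x\in U:|\xi_1(x)-1|\le r\}$. The zero set of $(K_0,F_0)$ is then a smoothly parametrized arc
$$
\{\omega(s):|s-1|\le r\},\qquad \xi_1(\omega(s))=s,\qquad\xi_2(\omega(s))=1/s .
$$
A smooth function that vanishes on $\Gamma$ is $O(d_\Gamma)$, and hence $O(\sqrt{F_0})$, on $K_0$. So there is $L_0$ with
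$$
|1/q_i-\xi_i|\le L_0\sqrt{F_0},\qquad|\xi_1\xi_2-1|\le L_0\sqrt{F_0}\qquad\text{on }K_0. \tag{5.2}
$$
Thus $(K_0,F_0)$ is a model with rational data, and it represents $\{(s,1/s):|s-1|\le r\}$.

**Proposition 5.2.** *The graph of $u\mapsto u^2$ over any compact interval with rational endpoints is representable with rational data. Every compact semialgebraic set is representable.*

*Proof.* Take three copies $(s_i,t_i)$ of the above arc of the hyperbola, and impose $s_1+s_2=2$ and $2s_3=t_1+t_2$. With $u=s_1-1\in[-r,r]$, this gives $s_3=1/(1-u^2)\in[1,1+r]$ and $1-t_3=u^2$. So the graph of $u^2$ over $[-r,r]$ is representable. Scaling and cutting give the first assertion.

By (F1), a compact semialgebraic set has the form $\{\phi\ge0\}$, where $\phi$ is built from polynomials by taking maxima and minima. Thus $\phi$ is computed by a finite sequence of affine operations, squarings and absolute values. Introduce a variable for each intermediate value. On a box containing the set, these variables are bounded and are uniquely determined by the input. Since $v=|u|$ if and only if $v\ge0$ and $v^2=u^2$, all relations are expressed by linear constraints and graphs of the squaring function. The closure properties complete the proof. ∎

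### 5.2. Removing the dependence on $\epsilon$

Lemma 2.2 turns a model into an instance of (1.1) for one value of $\epsilon$. To handle all values, we add a variable $y$ that adjusts itself so as to cancel any change of the parameter. Condition (5.1) allows this to be done exactly.

**Proposition 5.3.** *Let $(K,F)$ be a model with $\emptyset\ne K\subseteq\mathbb R^N$ and with zero set $S$. There are a polytope $C\subseteq\mathbb R^n$, coordinate subspaces $D_1,\dots,D_m$ and a coordinate projection $\pi:C\to K$ with the following property. For every $\epsilon\in(0,1]$, there are $v_\epsilon\in\mathbb R$ and a continuous map $\iota_\epsilon:K\to C$ with $\pi\circ\iota_\epsilon=\mathrm{id}$ such that*
$$
\Psi_\epsilon\circ\iota_\epsilon=v_\epsilon+F\ \text{ on }K,\qquad \Psi_\epsilon>v_\epsilon\ \text{ on }C\setminus\iota_\epsilon(S).
$$
*The number $m$ exceeds the number of terms of $F$ by an absolute constant. If each term involves a bounded number of variables, then $n=N+O(m)$.*

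*Proof.* Consider $X=(x,x',x'')\in K\times K_0\times K_0$ and the model
$$
\tilde F(X)=F(x)+F_0(x')+F_0(x'')+\log1=:\sum_j\log\tilde q_j(X).
$$
Let $\ell_j$ be its affine functions, with $\ell_j=1$ for the constant term. Fix $\beta\in(0,\frac12]$ with $2\beta\le\min q_1$, where $q_1$ is as in Theorem 4.1. For a small $\kappa>0$, put $c_j=\frac23-\beta+\kappa$ for the constant term, $c_j=\beta+\kappa$ for the term $q_1(x'')$, and $c_j=\kappa$ otherwise. Let $\tilde K$ be the polytope cut out of $K\times K_0\times K_0$ by the equation $\sum_jc_j\ell_j(X)=\frac23\xi_2(x')$, that is,
$$
\beta(\xi_1(x'')-1)+\kappa\sum_j\ell_j(X)=\tfrac23(\xi_2(x')-1). \tag{5.3}
$$
Put $y=\frac34\xi_1(x')\in[\frac35,\frac9{10}]$ and $\Lambda=\sum_jc_j/\tilde q_j$. If $\kappa$ is small enough, then $c_j\le\min\tilde q_j$ for all $j$. Moreover, by (5.1) and (5.2),
$$
\Lambda\le3,\qquad\Big|\Lambda-\frac1{2y}\Big|\le L_1\sqrt{\tilde F}\qquad\text{on }\tilde K, \tag{5.4}
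$$
with the absolute constant $L_1=2L_0+1$.

Let $x\in K$ and $s\in[1,1+\beta r/2]$, and substitute $x'=\omega(s)$ and $x''=\omega(t)$ in (5.3). The right side has modulus at most $\beta r/3$. For small $\kappa$, the left side is strictly increasing in $t\in[1-r,1+r]$, from below $-\beta r/2$ to above $\beta r/2$. Hence (5.3) has exactly one solution $t=t(x,s)$, and this solution is continuous in $x$.

Put $y_s=3s/4$ and $\tau=1-y_s^2$. As $s$ varies, $\tau$ ranges over a fixed interval $[\tau_0,\tau_1]\subset(0,1)$. Let
$$
e=y^2+\tau-1=y^2-y_s^2,
$$
so that $|y-y_s|\le|e|\le\frac12$. For a positive integer $T$, define
$$
\Theta_\tau(X)=\sum_j\log(\tilde q_j+c_je)+(T+1)\log\big((y-1)^2+\tau\big)+T\log\big((y+1)^2+\tau\big).
$$
We have $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $0<c_j/\tilde q_j\le1$. Together with (5.4), this gives on $\tilde K$
$$
\sum_j\log(\tilde q_j+c_je)\ \ge\ \tilde F+\Lambda e-\Lambda e^2\ \ge\ \tfrac12\tilde F+\frac e{2y}-\big(3+\tfrac12L_1^2\big)e^2 .
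$$
The function $\chi(y)=e/(2y)+\log((y-1)^2+\tau)$ satisfies
$$
\chi'(y_s)=1+\frac{2(y_s-1)}{2-2y_s}=0 .
$$
So $\chi(y)\ge\chi(y_s)-L_2e^2$ for an absolute constant $L_2$. Finally,
$$
\log\big((y-1)^2+\tau\big)+\log\big((y+1)^2+\tau\big)=\log(4\tau+e^2)\ge\log(4\tau)+e^2/8 .
$$
Take $T$ to be a sufficiently large absolute constant, and put $v=\chi(y_s)+T\log(4\tau)$. Adding the estimates, we obtain on $\tilde K$
$$
\Theta_\tau\ge v+\tfrac12\tilde F+e^2,\qquad\text{and}\qquad\Theta_\tau=v+\tilde F\ \text{ when }e=0.
$$
Thus $\Theta_\tau=v+F(x)$ at the point $(x,\omega(s),\omega(t(x,s)))$. Also, $\Theta_\tau>v$ on $\tilde K$ except at those of these points for which $x\in S$.

It remains to write $\Theta_\tau$ in the form (1.1). We have $\tilde q_j+c_je=c_j(\phi_j+\tau)$, where $\phi_j=\tilde q_j/c_j-1+y^2$ is a nonnegative quadratic independent of $\tau$. The remaining $2T+1$ terms have the same form, with $\phi=(y\pm1)^2$. Put $\tau=\tau_0+(\tau_1-\tau_0)\epsilon$, and apply Lemma 2.2 to $\tilde K$ and the quadratics $(\phi+\tau_0)/(\tau_1-\tau_0)$. On the resulting polytope $C$, the function $\Psi_\epsilon$ differs from $\Theta_\tau$ by a constant depending only on $\epsilon$. All assertions follow. ∎

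## 6. Solution sets, KL exponents and complexity

**Theorem 6.1 (Universality).** *Let $Z\subseteq\mathbb R^d$ be a nonempty compact semialgebraic set. There are a polytope $C\subseteq\mathbb R^n$, coordinate subspaces $D_1,\dots,D_m$ and an affine map $\mathbb R^n\to\mathbb R^d$ that, for every $\epsilon\in(0,1]$, sends the solution set of (1.1) homeomorphically onto $Z$.*

*Proof.* By Proposition 5.2, $Z$ is represented by a model with a nonempty zero set $S$. Apply Proposition 5.3 to this model. The solution set of (1.1) is $\iota_\epsilon(S)$, and $\pi$ maps it homeomorphically onto $S$. ∎

We next turn to convergence rates. The only property of sGP$_{ls}$ that we need follows from its linesearch, whether monotone or not. Its iterates lie in $C$ and, with the linesearch parameter $\sigma>0$, they satisfy
$$
\Psi_\epsilon(x^{t+1})\le\Psi_\epsilon(x^0)-\tfrac\sigma2\|x^{t+1}-x^t\|^2. \tag{6.1}
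$$

**Theorem 6.2 (KL exponents).** *For every $k\ge2$, there are a polytope $C\subseteq\mathbb R^n$ and coordinate subspaces $D_1,\dots,D_m$, with $m,n=O(k)$, such that the following statements hold for every $\epsilon\in(0,1]$.*

(a) *Problem (1.1) has a unique solution $\bar x$, and every KL exponent of $\Psi_\epsilon+\delta_C$ at $\bar x$ is at least $1-2^{-k}$.*

(b) *There are $c>0$ and starting points $x^0\in C\setminus\{\bar x\}$ arbitrarily close to $\bar x$ from which sGP$_{ls}$ needs at least $c\|x^0-\bar x\|^{1-2^{k-1}}$ iterations to halve the distance to $\bar x$.*

*Proof.* We use the usual chain of squares; compare [7]. By Proposition 5.2, the set
$$
\{u\in[-1,1]^k:\ u_{j+1}=u_j^2\text{ for }j<k\}
$$
is represented by a model made of $O(k)$ copies of $(K_0,F_0)$. Add the term $\log(1+u_k^2)$. This term is nonnegative and satisfies (5.1) with $\ell=1$, so we still have a model. Its zero set is a single point. Apply Proposition 5.3, and put $f=\Psi_\epsilon-v_\epsilon$. Then $f\ge0$ has a unique zero $\bar x$ on $C$. Following the chain with $u_1=s\in[0,1]$ gives a continuous curve $x(s)\in C$ with
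$$
x(0)=\bar x,\qquad f(x(s))=\log(1+s^{2^k})\le s^{2^k},\qquad\|x(s)-\bar x\|\ge c_1s \tag{6.2}
$$
for some $c_1>0$. The last inequality holds because $u_1$ is an affine function on $C$.

Suppose that (2.1) holds with exponent $\theta$ and constant $c$. Put $c_2=c(1-\theta)/2$, and let $x$ minimize $f^{1-\theta}+c_2\|\cdot-x(s)\|$ over $C$. Then $c_2\|x-x(s)\|\le f(x(s))^{1-\theta}$, so $x\to\bar x$ as $s\downarrow0$. If $f(x)>0$, the optimality condition gives $\operatorname{dist}(0,\nabla f(x)+N_C(x))\le\frac c2f(x)^\theta$, which contradicts (2.1) for small $s$. Hence $x=\bar x$, and (6.2) yields $c_1c_2s\le s^{2^k(1-\theta)}$ for all small $s$. This proves (a).

For (b), start at $x^0=x(s)$. By (6.1) and (6.2), every step has length at most $\sqrt{2/\sigma}\,(\|x^0-\bar x\|/c_1)^{2^{k-1}}$. The bound on the number of iterations follows. ∎

**Remark 6.3.** Part (a) is close to the worst possible behavior. A polynomial of degree at most $d\ge2$ in $n$ variables satisfies the Łojasiewicz gradient inequality with exponent $1-1/(d(3d-3)^{n-1})$ [5]. For polyhedral data, $e^{\Psi_\epsilon}$ is continuously differentiable and piecewise polynomial of degree at most $2m$. Apply the inequality to each piece, restricted to the affine hull of each face of $C$. This shows that $1-(6m)^{-n}$ is always a KL exponent. For $m,n=O(k)$, the worst value of $1/(1-\theta)$ therefore lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.

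**Theorem 6.4 (Complexity).** *Fix a rational $\epsilon>0$. Given a rational polytope $C$, described by linear constraints, coordinate subspaces $D_1,\dots,D_m$ and a rational $b>0$, it is $\exists\mathbb R$-complete to decide whether $\Psi_\epsilon(x)\le\log b$ for some $x\in C$.*

*Proof.* The inequality reads $\prod_i(1+d_{D_i}^2(x)/\epsilon)\le b$. After introducing variables for the partial products, this is a polynomial system of polynomial size. So the problem is in $\exists\mathbb R$.

For hardness, note that $uv=1$ if and only if $(u+v)^2-(u-v)^2=4$. By Proposition 5.2, one fixed rational model therefore represents $\{(u,1/u):u\in[\frac12,2]\}$. Given a system as in (F2), take one copy of this model for each variable. All equations of the system become linear constraints. We obtain a rational model $(K,\sum_i\log q_i)$ whose zero set is nonempty exactly when the system is solvable.

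Choose rational $c_i$ with $c_iq_i\ge1$ everywhere, and apply Lemma 2.2 to the quadratics $\epsilon(c_iq_i-1)$. Then $\Psi_\epsilon=\sum_i\log q_i+\log b$ on $C$, where $b=\prod_ic_i$. Up to renaming of variables, the $q_i$ come from a fixed finite list, so the reduction takes polynomial time. ∎

For the same data, the decision version of MFS$_C$ is in NP, since a proposed subsystem can be checked by linear programming. By Theorem 6.4, the decision version of its smooth approximation is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

We close with two comments on scope. First, in the systems produced by Proposition 5.3, no $D_i$ meets $C$, so the behavior found here is carried entirely by violated constraints. Any number of satisfiable constraints can be appended in new coordinates. Second, the proofs are specific to the logarithm. We have not determined the least number of sets, or their least codimension, for which a curved solution set can occur.
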